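# A Threshold Proof of the Optimal Maximal Leakage-Distortion Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saeidian, Cervia, Oechtering, and Skoglund found the smallest expected Hamming distortion of a privacy mechanism with bounded maximal leakage when the prior is known. Their proof compares mechanisms through a pre-order induced by the prior. We give a simpler proof: once a threshold is subtracted from the prior probabilities, the lower bound takes one line. An explicit mechanism attains the bound, and the case of equality identifies all optimal mechanisms. We then turn to sets of priors. We show by a binary example that the formula stated by the same authors for arbitrary sets is false, and that it becomes true when the set is replaced by its convex hull.

## I. Introduction

Why should a privacy mechanism spend its whole budget on the most likely symbols? When privacy is measured by maximal leakage [2], [3] and utility by Hamming distortion, the reason is that reporting a symbol correctly costs the same for every symbol, whereas the benefit is proportional to its prior probability. In this paper, we turn this explanation directly into a proof.

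Several works have examined the utility available under a maximal leakage constraint. In [4], maximal $\alpha$-leakage is studied under hard distortion constraints, and under average Hamming distortion for binary data. In [5], the cost-leakage tradeoff is written as a linear program, and mixtures of at most two deterministic mechanisms are shown to be optimal for staircase nondecreasing costs. The probability of a correct guess is known to be at most the largest prior probability times the exponential of the leakage [2], [3], and [6] derives this bound from a Neyman–Pearson converse. For local differential privacy, Hamming distortion over sets of priors is treated in [7].

The work closest to ours is that of Saeidian et al. [1]. Its main result [1, Thm. 6] gives the exact tradeoff and the optimal mechanism for every full-support prior on a finite alphabet. The proof in [1], which is the only one we know of, defines a partial order on vectors and lifts it to a pre-order on mechanisms. It then makes three assertions:

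- (a) utility is monotone in the pre-order;
- (b) the trace of a feasible mechanism is at most the privacy budget;
- (c) a mechanism of the claimed form dominates all feasible mechanisms.

Assertions (a) and (c) are left to the reader, and can be checked by a summation by parts and a comparison of $n$ partial sums. A mechanism of the claimed form is exhibited only in numerical examples.

Our proof keeps only (b). It needs neither order, and replaces (a) and (c) by a single term-by-term estimate. The same estimate determines all optimal mechanisms, which monotonicity in the pre-order alone does not do. The device of subtracting a threshold is classical, and we claim no credit for it. It is the standard proof of the Neyman–Pearson lemma [8], and it also gives Dantzig's solution of the continuous knapsack problem [9] and the bathtub principle [10, Thm. 1.14]. It was recently used for a different maximal leakage problem, the design of additive noise, in [11, Lem. 2]. None of these results is invoked in our proof.

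Section II fixes the notation. Section III states and proves the theorem. Section IV, which is not needed for that proof, examines and corrects the extension to sets of priors in [1, Thm. 14]. Section V concludes the paper.

## II. Preliminaries and Notation

### A. Maximal Leakage

As in [1], the data $X$ and its published version $Y$ take values in $[n]=\{1,\ldots,n\}$, where $n\ge2$, and all priors $\pi=(\pi_1,\ldots,\pi_n)$ have full support. A privacy mechanism is an $n\times n$ row-stochastic matrix $P=[p_{ij}]$, where $p_{ij}=P_{Y\mid X}(j\mid i)$. Its maximal leakage is
$$
\mathcal L(P)=\log\sum_{j=1}^n\max_{i\in[n]}p_{ij}.
$$
For $0\le\gamma\le\log n$, let $\mathcal S_\gamma$ be the set of mechanisms with $\mathcal L(P)\le\gamma$. Directly from this definition, every $P\in\mathcal S_\gamma$ satisfies
$$
\sum_j p_{jj}\le\sum_j\max_i p_{ij}\le e^\gamma. \tag{1}
$$

### B. Hamming Distortion

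The expected Hamming distortion is the probability that $Y\ne X$, which we denote by
$$
D(P,\pi)=1-\sum_j\pi_jp_{jj}.
$$

### C. Vector Notations

We write $\pi_{[1]}\ge\cdots\ge\pi_{[n]}$ for the entries of $\pi$ in decreasing order, and put $\tilde\pi_{[k]}=\pi_{[1]}+\cdots+\pi_{[k]}$. Throughout, $k$ is an integer with
$$
1\le k\le n-1\qquad\text{and}\qquad k\le e^\gamma\le k+1.
$$

## III. Known Prior Distribution

For a fixed prior $\pi$, the problem is to find
$$
D_{\min}(\gamma,\pi):=\inf_{P\in\mathcal S_\gamma}D(P,\pi),
$$
together with the mechanisms that attain it. Applying the same relabelling to inputs and outputs changes neither leakage nor distortion, so we label the symbols such that $\pi_1\ge\cdots\ge\pi_n>0$. The following is [1, Thm. 6], with the existence and necessity claims made explicit.

**Theorem 1.** *The smallest expected distortion is*
$$
D_{\min}(\gamma,\pi)=1-\Big(\tilde\pi_{[k]}+(e^\gamma-k)\pi_{[k+1]}\Big). \tag{2}
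$$
*There exists a mechanism satisfying*
$$
\max_i p_{ij}=p_{jj}\quad\text{for all }j\in[n] \tag{3}
$$
*and*
$$
p_{jj}=v_j:=\begin{cases}1&j\le k,\\ e^\gamma-k&j=k+1,\\ 0&j\ge k+2,\end{cases} \tag{4}
$$
*and every such mechanism is optimal. Conversely, every optimal mechanism satisfies (3), and it also satisfies (4) if $k+1$ is the only symbol with probability $\pi_{k+1}$.*

*Proof:* Put $t=\pi_{k+1}>0$.

*Lower bound:* Let $P\in\mathcal S_\gamma$. The difference $\pi_j-t$ is nonnegative for $j\le k$ and nonpositive for $j>k$. Hence, $0\le p_{jj}\le1$ and (1) give
$$
\sum_j\pi_jp_{jj}=\sum_j(\pi_j-t)p_{jj}+t\sum_jp_{jj}\;\le\;\sum_{j\le k}(\pi_j-t)+te^\gamma=\tilde\pi_{[k]}+(e^\gamma-k)t. \tag{5}
$$

*Upper bound:* On input $j$, publish $j$ with probability $v_j$, and publish symbol $1$ otherwise. Only the first column of this mechanism can have nonzero off-diagonal entries, and $p_{11}=1$, so (3) and (4) hold. Any mechanism satisfying (3) and (4) has leakage $\log\sum_jv_j=\gamma$ and attains the right-hand side of (5).

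*Equality:* The estimate in (5) is term by term. Therefore, $P\in\mathcal S_\gamma$ is optimal if and only if
$$
\sum_jp_{jj}=e^\gamma,\qquad p_{jj}=1\ \text{ whenever }\pi_j>t,\qquad p_{jj}=0\ \text{ whenever }\pi_j<t. \tag{6}
$$
The first condition forces equality in (1), which gives (3). If only symbol $k+1$ has probability $t$, then (6) is the same as (4). ∎

**Remark 2.** Condition (6) describes all optimal mechanisms even when the prior has ties. In that case, (4) need not hold for every optimal mechanism. For instance, if $n=2$, $\gamma=0$, and $\pi$ is uniform, then the matrix with all entries $1/2$ is optimal. Thus, the proviso at the end of Theorem 1 cannot be dropped, and under ties the optimal mechanism in [1, Thm. 6] must be understood as one optimal choice.

**Example 3.** Let $\pi=(0.4,0.3,0.2,0.1)$ and $e^\gamma=2.5$, so that $k=2$ and $t=0.2$. By (5), the probability that $Y=X$ is at most $0.2+0.1+0.2\cdot2.5=0.8$. The mechanism from the proof is
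$$
P^*=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0.5&0&0.5&0\\1&0&0&0\end{bmatrix},
$$
which has leakage $\log2.5$ and distortion $0.2$.

## IV. A Set of Prior Distributions

Suppose now that one mechanism must serve every prior in a nonempty set $\Pi$, and define
$$
D_{\min}(\gamma,\Pi):=\inf_{P\in\mathcal S_\gamma}\ \sup_{\pi\in\Pi}D(P,\pi).
$$
It is stated in [1, Thm. 14] that, for every such $\Pi$,
$$
D_{\min}(\gamma,\Pi)=1-\inf_{\pi\in\Pi}\Big(\tilde\pi_{[k]}+(e^\gamma-k)\pi_{[k+1]}\Big). \tag{7}
$$
We first prove (7) for sets whose priors rank the symbols in the same way, and then consider general sets.

### A. Sets with a Common Order

**Corollary 4.** *If $\pi_1\ge\cdots\ge\pi_n$ for all $\pi\in\Pi$, then (7) holds, and every mechanism satisfying (3) and (4) is optimal.*

*Proof:* By Theorem 1, such a mechanism minimizes $D(\cdot,\pi)$ over $\mathcal S_\gamma$ for all $\pi\in\Pi$ at once. It therefore minimizes the supremum over $\Pi$, and (2) gives the value. ∎

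### B. General Sets

The argument in [1] reduces a general set to the previous case by sorting each prior separately. This allows the labelling, and hence the mechanism, to depend on the unknown prior. The next example shows that the reduction can change the answer.

**Example 5.** Let $n=2$, $\gamma=0$, and $\Pi=\{(0.9,0.1),(0.1,0.9)\}$. The right-hand side of (7) is $0.1$. However, by (1), the distortions of any $P\in\mathcal S_0$ under the two priors have average
$$
1-\tfrac12(p_{11}+p_{22})\ge\tfrac12.
$$
Hence, $D_{\min}(0,\Pi)\ge1/2$, and (7) fails. Since the two priors have the same decreasing rearrangement, both are least-informative in the sense of [1], so the example also contradicts [1, Prop. 12].

The remedy is to pass to the convex hull $\operatorname{conv}\Pi$, which also appears in the classification of sets of priors in [7]. We use the following special case of the minimax theorem [12]. If $A$ and $B$ are nonempty convex subsets of Euclidean spaces, $A$ is compact, and $f:A\times B\to\mathbb R$ is affine in each argument, then $\inf_A\sup_Bf=\sup_B\inf_Af$.

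**Proposition 6.** *For every nonempty $\Pi$,*
$$
D_{\min}(\gamma,\Pi)=1-\inf_{\pi\in\operatorname{conv}\Pi}\Big(\tilde\pi_{[k]}+(e^\gamma-k)\pi_{[k+1]}\Big).
$$
*In particular, (7) holds whenever $\Pi$ is convex.*

*Proof:* The set $\mathcal S_\gamma$ is nonempty by Theorem 1. It is compact and convex because $P\mapsto\sum_j\max_ip_{ij}$ is continuous and convex on the compact convex set of row-stochastic matrices. Since $D(P,\pi)$ is affine in each argument,
$$
D_{\min}(\gamma,\Pi)=\inf_{P\in\mathcal S_\gamma}\ \sup_{\pi\in\operatorname{conv}\Pi}D(P,\pi)=\sup_{\pi\in\operatorname{conv}\Pi}D_{\min}(\gamma,\pi),
$$
where the second equality is the minimax theorem. Every prior in $\operatorname{conv}\Pi$ has full support, so (2) completes the proof. ∎

In Example 5, the convex hull contains the uniform distribution, and Proposition 6 gives $D_{\min}(0,\Pi)=1/2$.

## V. Conclusions

We have proved the maximal leakage-distortion tradeoff of [1] for a known prior using one inequality and one explicit mechanism. The lower bound uses only two facts about a feasible mechanism: its diagonal entries lie in $[0,1]$, and their sum is at most $e^\gamma$. The case of equality describes all optimal mechanisms, including under ties. For a set of priors, the same formula applies, provided that the worst case is taken over the convex hull of the set.
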